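# THE EFFECTIVE NUMBER OF EPISODES IN META-LEARNING FOR DOMAIN GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work asks how many independent episodes are matched by the $N2^{N-1}$ meta-source/meta-target splits of $N$ source domains. We measure this by the worst-case mean squared error with which the splits estimate the expected $\mathcal Y$-discrepancy of an algorithm. As $N\to\infty$, the answer tends to $64/27$. More generally, if each episode trains on a fraction $\rho\ge 1/2$ of the domains, the worst-case error tends to $\frac{\rho}{2}(1-\frac{\rho}{2})^{2/\rho-1}$. The result rests on a sharp noise-stability inequality for Poisson samples: for every $\rho\in[1/2,1]$ and every mean, the stablest event is the absence, or the presence, of a rare type. Earlier hypergraph theorems yield this inequality only when $\rho$ or $1-\rho$ is the reciprocal of an integer. One algorithm with two feature maps and linear classifiers attains the worst case.

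## 1 INTRODUCTION

Domain generalization (DG) seeks predictors that work on domains never seen in training. Episodic training imitates this situation by repeatedly holding out one source domain and learning from some of the others (Li et al., 2018; Balaji et al., 2018). Generalization bounds for meta-learning, however, assume independent tasks (Baxter, 2000; Maurer, 2005).

Discrepancy-optimal meta-learning (Anonymous, n.d.) brings the two together. It averages the $\mathcal Y$-discrepancy over a meta-sample of $M$ episodes and bounds the estimation error by $\mathcal O(1/\sqrt M)$. It then takes $M\approx N2^{N-1}$, the number of splits of $N$ domains. These splits overlap, so their number is not a sample size. We ask which number should replace it.

Hoeffding's (1948) variance bound shows that the splits are asymptotically worth at least two independent episodes. A Gaussian calculation with a majority vote among domains suggests three. We prove that the value is $64/27\approx2.37$. The worst algorithm reacts to a single rare domain.

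We also determine the value for every design that trains on a fixed fraction $\rho\ge1/2$ of the domains. This requires a Poisson counterpart of Borell's Gaussian theorem, which is our main technical result. Its proof has three parts. A recursion in $\rho$ proves the inequality at $1/2$ and $2/3$. Near-extremal functions at these two points are shown to be close to rare-type detectors, with a linear error bound. That bound is strong enough to fill the interval between them, and the recursion then covers all larger $\rho$.

## 2 RELATED WORK

**Resampling estimates.** The average over all splits of a given size is a U-statistic (Hoeffding, 1948; Fuchs et al., 2013). Luo & Barber (2024) prove that black-box evaluation of an algorithm is hard unless the data set is much larger than the training set. Maurer (2022) uses a rare atom to show that an expected missing mass cannot be estimated uniformly, and our lower bound uses the same device. Our contribution is the matching upper bound.

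**Degree sums in hypergraphs.** Ahlswede & Katona (1978) showed that quasi-cliques or their complements maximize the sum of squared degrees of a graph. Bell (1992) treated the degree variance. For $j$-uniform hypergraphs, the analogous question for $(j-1)$-sets is the Kleitman–West problem, whose dense asymptotics are known (Harper, 1991; Zeng, 2026). Lebedev (2026) settled the question for vertex degrees.

If a sample is cut into $j$ equal blocks and blocks are regarded as vertices, these theorems give our inequality at $\rho=1-1/j$ and $\rho=1/j$. In particular, the constant for $\rho=1/2$ can be derived from Ahlswede–Katona. The reduction gives no other value of $\rho$. Our proofs use none of these theorems.

**Noise stability.** Half-spaces are stablest in Gaussian space (Borell, 1985), and majority is asymptotically stablest among balanced low-influence functions on the cube (Mossel et al., 2010). Rare types fall outside both results. Noise sensitivity on Poisson space is studied by Last et al. (2021). Our Lemma 2 makes quantitative an idea from quantum optics: only coherent states factorize at a beam splitter (Aharonov et al., 1966). It is also related to AND testing (Filmus et al., 2020).

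## 3 PRELIMINARIES

### 3.1 SET-UP

**Notations.** We draw $N$ domains independently from $\mathscr P$ and $n$ examples from each. The resulting samples $Z_1,\dots,Z_N$ are i.i.d. An *episode* is a pair $(I,j)$ with $I\subset[N]$ and $j\notin I$. A *score* is a measurable function $\ell(Z_I,Z_j)\in[0,1]$ that is symmetric in the samples indexed by $I$.

The main example is the empirical $\mathcal Y$-discrepancy of a feature-learning algorithm $A$ with classifier class $\mathcal G$:
$$\ell(Z_I,Z_j)=\sup_{g\in\mathcal G}\Big|\hat\epsilon_{Z_j}(g\circ A(Z_I))-\frac1{|I|}\sum_{i\in I}\hat\epsilon_{Z_i}(g\circ A(Z_I))\Big|.\tag{1}$$
Here $\hat\epsilon$ is the empirical zero-one error, and $\ell=1$ if $I=\emptyset$.

**Design & Objective.** A *design* draws $k$ from a law $p_N$ and then a uniform episode with $|I|=k$. Let $\hat R$ be the average score under the design, given the data. Its mean $R=\mathbb E\hat R$ is the expected score on fresh source and target domains. The uniform average over all $N2^{N-1}$ episodes corresponds to $p_N=\mathrm{Bin}(N-1,1/2)$.

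An average of $M$ independent scores has worst-case variance $1/(4M)$. This motivates the following definition.

**Definition 1. (Effective Number of Episodes)** $M_{\rm eff}=\big(4\sup\mathbb E(\hat R-R)^2\big)^{-1}$, *where the supremum is over all scores and all laws of $Z_1$.*

### 3.2 POISSON SAMPLES

Let $\Omega$ be a finite set of types with intensities $\lambda_x>0$. A *block of size $r$* is a vector of independent $\mathrm{Poisson}(r\lambda_x)$ counts. Sizes add when independent blocks are added. Unless stated otherwise, expectations refer to a block of size one.

For bounded functions $f,f'$ on $\mathbb N^\Omega$, put
$$Q_r(f,f')=\mathbb E[f(\eta+\xi)f'(\eta+\xi')],\qquad Q_r(f)=Q_r(f,f),$$
where $\eta,\xi,\xi'$ are independent blocks of sizes $r,1-r,1-r$. Define
$$v_\rho(\mu)=\bar\mu^{\,2-\rho}-\bar\mu^{\,2},\qquad \bar\mu=\max\{\mu,1-\mu\}.$$
Let $\mathsf P(\rho)$ be the statement that, for all $\Omega$ and $\lambda$, every $f:\mathbb N^\Omega\to[0,1]$ with mean $\mu$ satisfies
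$$Q_\rho(f)-\mu^2\le v_\rho(\mu).\tag{2}$$

For $B\subset\Omega$, the *void function* $V_B$ is the indicator that no point has its type in $B$. If its mean is $\mu$, then $Q_\rho(V_B)=\mu^{2-\rho}$.

**Definition 2. (Deficit and Rank-one Defect)** *A function $f$ is balanced if it is $\{0,1\}$-valued with mean $1/2$. For such $f$, set*
$$\Delta(r)=2^{r-1}-2Q_r(f),\qquad \tau(r)=1-2\|\mathcal K_r\|_{\rm op}^2,\qquad C(f,B)=\frac{2\,\mathbb E[fV_B]^2}{\mathbb EV_B},$$
*where $\mathcal K_r$ is the operator with kernel $f(\xi+\eta)$ between the $L^2$ spaces of blocks of sizes $1-r$ and $r$.*

For balanced $f$, inequality (2) says $\Delta(\rho)\ge0$. The functions $f$ and $1-f$ have the same deficit.

## 4 LEARNING GUARANTEES

We first prove the Poisson inequality, then transfer it to episodes and compare it with earlier bounds.

### 4.1 SHARP BOUNDS FOR EPISODIC AVERAGES

**Lemma 1. (Recursion with Stability)** *Let $\rho=1/2$ or $\rho\in[2/3,1)$, and assume $\mathsf P(2-1/\rho)$. Then $\mathsf P(\rho)$ holds. If moreover $\rho\in\{1/2,2/3\}$ and a balanced $f$ has $\Delta(\rho)\le2.1\cdot10^{-4}$, then $f$ or $1-f$ has $\tau(\rho)\le15\Delta(\rho)$.* See Appendix B.1.

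Since $\mathsf P(0)$ is trivial, Lemma 1 gives $\mathsf P(1/2)$ and $\mathsf P(2/3)$. The next two lemmas control the interval between them.

**Lemma 2. (From Rank One to Void Functions)** *If $f$ is balanced, $\rho\in\{1/2,2/3\}$ and $\tau(\rho)\le0.0032$, then $C(f,B)\ge1-11\tau(\rho)$ for some $B$.* See Appendix B.2.

**Lemma 3. (Curvature of the Deficit)** *If $f$ is balanced and $C(f,B)\ge1-x$ with $0\le x\le0.036$, then $\Delta''\le1.5x$ on $[1/2,2/3]$.* See Appendix B.3.

**Theorem 1. (Void Events Are Stablest)** *Inequality (2) holds for every $\rho\in[1/2,1]$. Equality holds for void functions of mean at least $1/2$ and for their complements.* See Appendix B.4.

**Corollary 1. (Samples of Fixed Size)** *Let $h$ be a symmetric $[0,1]$-valued function of $k$ i.i.d. variables on any measurable space, with mean $\mu$. Then, for $k/2\le t\le k$,*
$$\zeta_t:=\operatorname{Var}\big(\mathbb E[h\mid Z_1,\dots,Z_t]\big)\le v_{t/k}(\mu)+o(1),$$
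*where the error depends only on $k$ and vanishes as $k\to\infty$.* See Appendix B.5.

**Theorem 2. (Effective Number of Episodes)** *Suppose $k/N\to\rho\in[1/2,1)$ in probability under $p_N$. Then*
$$\lim_{N\to\infty}\ \sup\ \mathbb E(\hat R-R)^2=\frac\rho2\Big(1-\frac\rho2\Big)^{2/\rho-1}.\tag{3}$$
*The limit is unchanged if the score is fixed to be (1) for the algorithm of Section 5. For the average over all $N2^{N-1}$ episodes, the limit is $27/256$, and $M_{\rm eff}\to64/27$.*

*If each $p_N$ is a point mass, then also $\mathbb E(\hat R-R)^2\le v_\rho(R)+o(1)$ uniformly, and this is sharp at every limiting value of $R$.* See Appendix B.6.

### 4.2 COMPARISON WITH RELATED BOUNDS

Table 1: Bounds on the variance of an episodic average with mean $\mu$. The last three rows are limits for fixed-size designs.

| Result | Bound | Scope |
|---|---|---|
| Independent episodes | $\mu(1-\mu)/M$ | does not apply to splits |
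| Hoeffding (1948) | $\rho\mu(1-\mu)$ | all $\rho$; not sharp |
| Hypergraph theorems, via blocks | $v_\rho(\mu)$ | $\rho=1/j$ or $1-1/j$ |
| Theorem 2 | $v_\rho(\mu)$ | all $\rho\in[1/2,1)$; sharp |

**Comparison with independent episodes.** The proof of Lemma 2 in Anonymous (n.d.) applies an i.i.d. concentration inequality to the meta-sample. Theorem 2 shows that its conclusion fails when the meta-sample consists of splits. Even with one algorithm and arbitrarily many examples per domain, $\hat R$ need not concentrate around any constant.

**Comparison with Gaussian stability.** A balanced Gaussian half-space has noise covariance $\arcsin(\rho)/(2\pi)$, which is $1/12$ at $\rho=1/2$. The sharp Poisson value at the same mean is $(2^\rho-1)/4$, about $0.104$ at $\rho=1/2$. The maximum over all means, $27/256$, occurs at $\mu=9/16$ and $\mu=7/16$.

## 5 A WORST-CASE ALGORITHM

Let the input space be the unit circle, and let $\mathcal G$ consist of the indicators of half-planes. Fix a point $x_0$ on the circle. Each domain is a point mass at $(x,1)$, where $x=x_0$ with probability $\theta$ and $x$ is uniform otherwise.

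The algorithm returns a constant feature map if some meta-source sample contains $x_0$, and the identity map otherwise. In the first case every classifier has the same error on all domains. In the second, almost surely some half-plane contains the target point and no source point. Thus (1) equals
$$\ell(Z_I,Z_j)=\mathbf 1\{x_0\text{ does not occur in }Z_I\}.$$

Fix $\mu\in(0,1)$ and take $\theta=\ln(1/\mu)/(\rho N)$. Two independent draws from the design satisfy $|I\cup I'|/N\to\rho(2-\rho)$ in probability. Hence
$$\mathbb E\hat R=\mathbb E(1-\theta)^{|I|}\to\mu,\qquad \mathbb E\hat R^2=\mathbb E(1-\theta)^{|I\cup I'|}\to\mu^{2-\rho}.\tag{4}$$

## 6 CONCLUSION

In the worst case, all splits of a growing collection of domains estimate an algorithm's expected discrepancy as accurately as $64/27$ independent episodes. The corresponding constant is now determined for every training fraction of at least one half. These results concern estimation and do not rule out optimization benefits of episodic training. We conjecture that (2) also holds for all $\rho<1/2$, but we have not proved this.

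## REFERENCES

Y. Aharonov, D. Falkoff, E. Lerner, and H. Pendleton. A quantum characterization of classical radiation. *Annals of Physics*, 1966.

R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.*, 1978.

Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript, n.d.

Y. Balaji, S. Sankaranarayanan, and R. Chellappa. MetaReg: Towards domain generalization using meta-regularization. *NeurIPS*, 2018.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

F. K. Bell. A note on the irregularity of graphs. *Linear Algebra Appl.*, 1992.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.

Y. Filmus, N. Lifshitz, D. Minzer, and E. Mossel. AND testing and robust judgement aggregation. *STOC*, 2020.

M. Fuchs, R. Hornung, R. De Bin, and A.-L. Boulesteix. A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203, 2013.

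L. H. Harper. On a problem of Kleitman and West. *Discrete Math.*, 1991.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

G. Last, G. Peccati, and D. Yogeshwaran. Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180, 2021.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

N. Lebedev. Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469, 2026.

D. Li, Y. Yang, Y.-Z. Song, and T. Hospedales. Learning to generalize: Meta-learning for domain generalization. *AAAI*, 2018.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. Preprint, 2024.

A. Maurer. Algorithmic stability and meta-learning. *JMLR*, 2005.

A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

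E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

J. Zeng. Uniform asymptotics for the Kleitman–West problem. arXiv:2611.05162, 2026.

## A TECHNICAL TOOLS

**Proposition 1. (Mehler's Formula)** (Last & Penrose, 2017, Chapters 18 and 20) *There is an orthogonal decomposition $f=\sum_{j\ge0}f_j$, linear in $f$ and with $f_0=\mathbb Ef$, such that $Q_r(f,f')=\sum_jr^j\langle f_j,f_j'\rangle$.*

Consequently, on $0<r<1$, the form $\partial_r^2Q_r$ is positive semidefinite and the function $(Q_r(f)-\mu^2)/r$ is convex.

**Proposition 2. (Reduction to Balanced Functions)** *If $\rho<1$ and $\mathsf P(\rho)$ fails, then it fails for a balanced function.*

*Proof.* Let $f$ violate (2). Add a type with count $J$ and consider $\mathbf 1\{(J\bmod a)<af\}$ for an integer $a$. As the new intensity grows, the two residues appearing in $Q_\rho$ become independent and uniform. Letting $a$ grow afterwards recovers the mean and the value of $Q_\rho$ of $f$. So some Boolean function violates (2).

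After complementing if necessary, its mean is $\mu\ge1/2$, and $Q_\rho>\mu^{2-\rho}$. If $\mu>1/2$, multiply it by a void function of mean $1/(2\mu)$ on another new type. The product is balanced and has the same ratio $Q_\rho/\mu^{2-\rho}$. □

For $s\in\mathbb R^\Omega$, let $e_s$ be the function $\eta\mapsto\prod_xs_x^{\eta_x}$, normalized in $L^2$, with $0^0=1$. For a block of size one, $e_s^2$ is the density of the Poisson law with intensities $\lambda_xs_x^2$. The next tool is the standard Weyl displacement.

**Proposition 3. (Displacement)** *For every block size and every $s$, there is a unitary $U_s$ with $U_se_{s'}=e_{s'-s}$. The kernels $\psi(\xi+\eta)$ and $(U_s\psi)(\xi+\eta)$ have the same singular values. Also, $e_s\to0$ weakly as $|s|\to\infty$.*

*Proof.* At size $r$, we have $\langle e_s,e_{s'}\rangle=\exp(-\frac r2\sum_x\lambda_x(s_x-s'_x)^2)$. The $e_s$ span a dense subspace, since a function orthogonal to all of them has a vanishing generating function. This proves the first and last claims. Since $e_{s'}(\xi+\eta)=e_{s'}(\xi)e_{s'}(\eta)$, applying $U_s$ to $\psi$ applies $U_s\otimes U_s$ to its kernel. □

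## B PROOF OF MAIN RESULTS

### B.1 PROOF OF LEMMA 1

Let $f$ be balanced and write $\Delta=\Delta(\rho)$. By Proposition 2, it suffices to treat two cases:

- (i) $\rho\ge2/3$ and $\Delta<0$, where we derive a contradiction;
- (ii) $\rho\in\{1/2,2/3\}$ and $\Delta\le2.1\cdot10^{-4}$, where we prove $\Delta\ge0$ and the bound on $\tau$.

Set
$$\varepsilon=1-\rho,\quad p=1/\rho,\quad q=2^{-\varepsilon},\quad g=1-q,\quad c_-=p/4,\quad c_+=p2^{-p}.$$
Then $c_-\le c_+\le0.531<q$. The disagreement probability is
$$D=\Pr\{f(\eta+\xi)\ne f(\eta+\xi')\}=g+\Delta.$$

**Step 1: (Two bounds on $D$).** For a block $\xi$ of size $\varepsilon$, put $y(\xi)=2\mathbb E_\eta f(\eta+\xi)-1$ and $u=|y|$. Then $\mathbb Ey=0$, and Jensen's inequality gives
$$D\ge\tfrac12\mathbb E|y(\xi)-y(\xi')|.\tag{5}$$

Alternatively, condition on a part of size $\varepsilon$ of the shared block. In what remains, the shared fraction is $2-p$. The assumption $\mathsf P(2-p)$ gives
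$$D\ge\mathbb E\Psi(u),\qqu\Psi(u)=1+u-q^p(1+u)^p,\tag{6}$$
where $q^p=2^{1-p}$. We have $\Psi(1)=0$, and $(p-1)c_-\le-\Psi''/2\le(p-1)c_+$ on $[0,1]$.

Complement $f$ if needed so that $\pi:=\Pr\{y<0\}\le1/2$. Define
$$m=\tfrac12\mathbb Eu\le\pi,\qquad b=D-m,\qquad z=\mathbb E[u(1-u);\,y<0].$$
Concavity and (6) yield
$$D\ge(1-2m)\Psi(0).\tag{7}$$
In both cases $D<\Psi(0)$, so $m>0$.

Let $\sigma_-^2$ and $\sigma_+^2$ be the conditional variances of $u$ on $\{y<0\}$ and $\{y\ge0\}$. Pairs on opposite sides contribute exactly $m$ to (5). For the other pairs, use $|u-u'|\ge(u-u')^2$. Together with the definition of $z$, this gives
$$b\ge\pi^2\sigma_-^2+(1-\pi)^2\sigma_+^2,\qquad \pi^2\sigma_-^2=m(\pi-m)-\pi z.\tag{8}$$

**Step 2: (Combining the bounds).** On $\{y<0\}$, use $\Psi(u)\ge(1-u)\Psi(0)+(p-1)c_-u(1-u)$. On $\{y\ge0\}$, expand $\Psi$ at the conditional mean. We obtain
$$D\ge H(\pi)+(p-1)\big(c_-z-c_+(1-\pi)\sigma_+^2\big),$$
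where
$$H(\pi)=(\pi-m)\Psi(0)+(1-\pi)\Psi\Big(\frac m{1-\pi}\Big).$$

Put $t=(\pi-m)/(1-\pi)\in[0,1-2m]$. For fixed $m$, Taylor's theorem gives $H'(\pi)\ge-(p-1)c_+m^2/(1-\pi)^2$. Also, $H(m)=1-q(q/(1-m))^{p-1}$. Integrating and using $a^{p-1}\le1+(p-1)(a-1)$, we find
$$H(\pi)-g\ge(p-1)\frac{q(g-m)-c_+m^2t}{1-m}.$$

By (8),
$$c_+(1-\pi)^2\sigma_+^2\le c_+b-c_-\big(m(\pi-m)-\pi z\big).$$
Substitute these bounds, using $g-m=b-\Delta$ and $(1-m)/(1-\pi)=1+t$. The result is
$$\Big(\frac{1-m}{p-1}+q\Big)\Delta\ge(q-c_+)b+c_-(1-2m-t)z+t\big[c_-m(1-m)-c_+m^2-c_+b\big].\tag{9}$$

The right side is affine in $t$. Its values at $t=0$ and $t=1-2m$ are
$$T_0=(q-c_+)b+c_-(1-2m)z\ge0,$$
$$T_1=m(1-2m)\big[c_-(1-m)-c_+m\big]-\big[(2c_+-1)(1-m)+g-m\big]b.$$

**Step 3: (Case (i)).** Here $m\le D<g\le0.2063$. Since $\Psi(0)\ge g(1+(p-1)q)$, inequality (7) gives $2m\ge\varepsilon q$. For $\varepsilon\le1/3$, we have $g/q=2^\varepsilon-1\le0.78\varepsilon$.

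Hence $g\le1.56m$, so $b\le0.56m$ and $g-m\le0.075$. Also, $c_-(1-m)\ge pq/4\ge1/4$. Therefore
$$T_1/m\ge0.587\,(0.25-0.11)-0.137\cdot0.56>0.$$
The right side of (9) is thus nonnegative, contradicting $\Delta<0$.

**Step 4: (Case (ii)).** Inequality (7) and $m\le D\le g+2.1\cdot10^{-4}$ give the range of $m$ below. The other entries follow by substitution.

| $\rho$ | $m$ | $b$ | $T_1$ | $T_0$ | Coefficient of $\Delta$ in (9) |
|---|---|---|---|---|---|
| $1/2$ | $[0.2068,0.2932]$ | $\le0.087$ | $\ge0.009$ | $\ge0.206(b+z)$ | $\le1.51$ |
| $2/3$ | $[0.1473,0.2066]$ | $\le0.060$ | $\ge0.009$ | $\ge0.22(b+z)$ | $\le2.5$ |

The left side of (9) is smaller than $T_1$, so it is at least $T_0$. Hence $\Delta\ge0$. Moreover, $b+z\le7.4\Delta$ for $\rho=1/2$, and $b+z\le11.4\Delta$ for $\rho=2/3$.

Test the kernel against $w(\xi)=\min\{1,1+y(\xi)\}$, which has $\mathbb Ew^2=1-m-z$. Since $1-ww'\le(1-w)+(1-w')$,
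$$\mathbb E_\eta\big(\mathbb E_\xi[w(\xi)f(\eta+\xi)]\big)^2\ge Q_\rho(f)-2\mathbb E[(1-w)f]=\frac{1-D}2-z.$$
It follows that $\tau(\rho)\le(b+z)/(1-m-z)\le15\Delta$. □

### B.2 PROOF OF LEMMA 2

Write $\psi=\sqrt2f$, $\tau=\tau(\rho)$ and $\varepsilon=1-\rho$.

**Step 1: (Approximation by an exponential).** By Proposition 3, some $s$ maximizes $\langle\psi,e_s\rangle$. Since $\psi\ge0$, we may take $s\ge0$. Write the maximum as $\sqrt{1-\kappa}$. Comparison with $s\equiv1$ gives $\kappa\le1/2$.

The probability density $(U_s\psi)^2$ assigns mass $1-\kappa$ to the empty sample. Differentiating $\langle U_s\psi,e_{s'}\rangle$ at its maximum $s'=0$ shows that $U_s\psi$ vanishes on one-point samples. The remaining mass $\kappa$ therefore lies on samples with at least two points.

Divide the kernel of $U_s\psi$ into four parts, according to whether each block is empty. Given the combined sample, each point belongs to the first block independently with probability $\varepsilon$. The Hilbert–Schmidt norms of the parts thus form a matrix
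$$\begin{pmatrix}\sqrt{1-\kappa}&a_1\\a_2&a_3\end{pmatrix},\qquad a_1a_2\le\varepsilon\rho\kappa\le\frac\kappa4,\qquad a_3^2\ge2\varepsilon\rho\kappa\ge\frac{4\kappa}9.$$

Its squared singular values sum to one. The larger is at least the squared operator norm of the kernel, which is $1-\tau$. Its determinant is therefore at most $\sqrt\tau$, so
$$\sqrt\tau\ge\sqrt\kappa\,\Big(\tfrac23\sqrt{1-\kappa}-\tfrac14\sqrt\kappa\Big).$$
For $\kappa\le1/2$ the bracket exceeds $0.294$, which gives $\kappa\le0.0372$. The bracket then exceeds $0.605$, and
$$\kappa\le2.75\tau<0.01.\tag{10}$$

**Step 2: (The parameter $s$ is nearly Boolean).** Let
$$B=\{x:s_x<1/2\},\qquad s^\circ=\mathbf 1_{\Omega\setminus B},\qquad \beta=\sum_x\lambda_x(s_x-s_x^\circ)^2.$$
We claim that $\beta\le2.6\kappa$.

In this step, expectations use the intensities $\lambda'_x=\lambda_xs_x^2$, and types with $s_x=0$ are discarded. Put $\chi(a)=\min\{1,(a-1)^2\}$. In the original $L^2$ space, $\|e_s-\sqrt{1-\kappa}\,\psi\|^2=\kappa$. Since $\psi$ takes only one nonzero value, there is $c>0$ with
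$$\mathbb E\chi(Y)\le\kappa,\qquad Y=c\prod_xs_x^{-\eta_x}.\tag{11}$$
Set $j_x=\min\{1/s_x,2\}-1\in[-1,1]$, so that $\beta=\sum_x\lambda'_xj_x^2$.

Suppose the claim fails. Choose a positive $\kappa_0\in[\kappa,0.01]$ with $\beta_0:=2.6\kappa_0\le\beta$. Split off an independent fraction $1-\beta_0/\beta$ of the sample, and fix it at a value for which (11) holds conditionally. After changing $c$ and scaling $\lambda'$, we may assume $\sum_x\lambda'_xj_x^2=\beta_0$.

Let $\tilde Y=c\prod_x(1+j_x)^{\eta_x}$, and let $Y_0$ be the same product without the types in $B$. Then $Y_0\le\tilde Y\le Y$, so $\chi(\tilde Y)\le\max\{\chi(Y_0),\chi(Y)\}$. All three variables coincide when no point lies in $B$. That event is independent of $Y_0$ and has probability $a\ge e^{-\beta_0}$. Thus $\mathbb E\chi(Y_0)\le\kappa_0/a$, and
$$\mathbb E\chi(\tilde Y)\le\kappa_0+(1-a)\kappa_0/a\le e^{\beta_0}\kappa_0=:\kappa_1.$$

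Write $\tilde Y=c'(1+X+W)$, where $c'=\mathbb E\tilde Y$ and $X=\sum_xj_x(\eta_x-\lambda'_x)$. The Poisson generating function gives
$$\mathbb EW^2=e^{\beta_0}-1-\beta_0,\qquad |\mathbb Ee^{2iX}|=e^{-2\sum_x\lambda'_x\sin^2j_x}\le e^{-2\beta_0\sin^21}.$$
Also, $1-c'\le\mathbb E(1-\tilde Y)_+\le\sqrt{\kappa_1}$. Pointwise,
$$\sqrt{\chi(\tilde Y)}\ge\min\{1,c'\}\big(|\sin(X+1-1/c')|-|W|\big).$$
Taking $L^2$ norms yields
$$\frac{\sqrt{\kappa_1}}{1-\sqrt{\kappa_1}}\ge\sqrt{\tfrac12\big(1-e^{-2\beta_0\sin^21}\big)}-\sqrt{e^{\beta_0}-1-\beta_0}.$$
Since $\beta_0\le0.026$, the left side is at most $1.13\sqrt{\kappa_0}$. The right side is at least $(0.833-0.117)\sqrt{\beta_0}>1.15\sqrt{\kappa_0}$. This contradiction proves the claim.

**Step 3: (Rounding).** The normalized void function is $e_{s^\circ}$. Under the density $e_{s^\circ-s}^2$, the number of points is $\mathrm{Poisson}(\beta)$, so it is at least two with probability at most $\beta^2/2$. Because $U_s\psi$ vanishes on one-point samples,
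$$\sqrt{C(f,B)}=\langle U_s\psi,e_{s^\circ-s}\rangle\ge\sqrt{1-\kappa}\,e^{-\beta/2}-\beta\sqrt{\kappa/2}.$$
Squaring and using (10) gives
$$C(f,B)\ge1-\kappa-\beta-\beta\sqrt{2\kappa}\ge1-4\kappa\ge1-11\tau.\qquad\square$$

### B.3 PROOF OF LEMMA 3

Let $K$ count the points with type in $B$, and set
$$L=\ln2,\quad \Lambda=\mathbb EK,\quad h=\Pr\{K\ge1\mid f=1\},\quad w=-\ln(1-x),\quad \sigma=\Lambda-L+w.$$
Then $w\le1.02x\le0.037$. We have $C(f,B)=(1-h)^2e^{\Lambda-L}$, and also $C(f,B)\le2\mathbb EV_B=e^{L-\Lambda}$. The assumption $C(f,B)\ge e^{-w}$ therefore implies
$$0\le\sigma\le2w,\qquad h\le\sigma/2,\qquad 0<\Lambda\le0.731.$$

Fix $r\in[1/2,2/3]$ and put $\varepsilon=1-r$. Conditioning on the argument of $f$ gives $Q_r(f,V_B)=\mathbb E[f\,e^{-\Lambda\varepsilon}\varepsilon^K]$. The second derivative of $e^{-\Lambda\varepsilon}\varepsilon^K$ is $e^{-\Lambda\varepsilon}$ times
$$\Lambda^2\varepsilon^K-2\Lambda K\varepsilon^{K-1}+K(K-1)\varepsilon^{K-2}.$$
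This expression is $\Lambda^2$ at $K=0$, is $-\Lambda(2-\Lambda\varepsilon)$ at $K=1$, and is nonnegative for $K\ge2$. Hence
$$\partial_r^2Q_r(f,V_B)\ge\tfrac12\Lambda e^{-\Lambda\varepsilon}\big[\Lambda-(2+\Lambda r)h\big]\ge\tfrac12\Lambda e^{-\Lambda\varepsilon}\big[L-w-\Lambda r\sigma/2\big]>0.$$

Since $\partial_r^2Q_r(V_B)=\Lambda^2e^{-\Lambda(2-r)}$, Cauchy–Schwarz for the form $\partial_r^2Q_r$ gives
$$\begin{aligned}
\sqrt{2^{2-r}\partial_r^2Q_r(f)}
&\ge e^{r(\sigma-w)/2}\big[L-w-\Lambda r\sigma/2\big]\\
&\ge e^{-rw/2}\Big[L-w-\frac{r\sigma^2}2\Big(1+\frac{\Lambda r}2\Big)\Big]\\
&\ge(1-w/3)(L-1.07w)\ \ge\ L-1.31w.
\end{aligned}$$
The second line uses $e^{r\sigma/2}\ge1+r\sigma/2$ and the definition of $\sigma$. Therefore
$$\Delta''(r)\le2^{r-1}\big(L^2-(L-1.31w)^2\big)\le2^{-1/3}\cdot2.62\,Lw\le1.5x.\qquad\square$$

### B.4 PROOF OF THEOREM 1

We use an elementary interpolation bound. If $\phi''\le c$ on $[1/2,2/3]$ with $c\ge0$, then on that interval
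$$\phi\ge\min\{\phi(1/2),\phi(2/3)\}-c/288.\tag{12}$$

Suppose a balanced $f$ has $\Delta(\rho)<0$ for some $\rho\in(1/2,2/3)$. By Lemma 1,
$$\Delta_*:=\min\{\Delta(1/2),\Delta(2/3)\}\ge0.$$

By Proposition 1, $\Delta(r)/r$ equals $(2^r-1)/(2r)$ minus a convex function. Its second derivative is therefore at most
$$\tfrac12(\ln2)^3\int_0^1a^22^{ra}\,da\le0.0882.$$
Applying (12) to $\Delta(r)/r$ yields $\Delta_*<\frac23\cdot0.0882/288<2.1\cdot10^{-4}$.

Now apply Lemma 1 at the endpoint where $\Delta_*$ is attained, complementing $f$ if necessary. It gives $\tau\le15\Delta_*$. Lemma 2 supplies a set $B$ with $C(f,B)\ge1-165\Delta_*$. Lemma 3 then gives $\Delta''\le248\Delta_*$. By (12),
$$\Delta(\rho)\ge\Delta_*(1-248/288)\ge0,$$
a contradiction. Proposition 2 now proves $\mathsf P(\rho)$ on $[1/2,2/3]$.

The map $\rho\mapsto2-1/\rho$ lowers $1/(1-\rho)$ by exactly one. It therefore sends any $\rho\in(2/3,1)$ into $[1/2,2/3]$ in finitely many steps, and Lemma 1 completes the induction. Finally, $\mathsf P(1)$ is the bound $\operatorname{Var}f\le\mu(1-\mu)$. The stated equalities follow from $Q_\rho(V_B)=\mu^{2-\rho}$. □

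### B.5 PROOF OF COROLLARY 1

By $L^2$ approximation on finite partitions, we may assume that the variables take finitely many values. The sequence $\zeta_t$ is nondecreasing and lies in $[0,1/4]$. It equals the covariance of two evaluations of $h$ that share $t$ arguments.

Fix $1/2\le\rho<r<1$ and $1<c<r/\rho$. Take a Poisson sample whose intensity is $ck$ times the law of $Z_1$. Let $f$ be the average of $h$ over all $k$-subsets of its points, and let $f=\mu$ if there are fewer than $k$ points. The mean of $f$ is $\mu$, also conditionally on the number of points.

Conditioning on the three block counts gives $Q_r(f)-\mu^2=\mathbb E\zeta_J$. Here $J$ is the overlap of uniform $k$-subsets of the two samples, with $J=0$ if either sample is too small. The law of $J$ does not depend on $h$ or on the law of $Z_1$, and $J/k\to r/c>\rho$ in probability.

Theorem 1 therefore gives $\zeta_t\le v_r(\mu)+o(1)$, uniformly for $t\le\rho k$. Let $r\downarrow\rho$. Since $v$ is uniformly continuous and $\zeta_t\le v_1(\mu)$, a finite grid of values of $\rho$ gives uniformity in $t$. □

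### B.6 PROOF OF THEOREM 2

Let $\hat R_k$ be the average over episodes with $|I|=k$. It is the U-statistic of order $k+1$ with kernel
$$h(z_1,\dots,z_{k+1})=\frac1{k+1}\sum_j\ell(z_{-j},z_j)\in[0,1].$$
Thus $\operatorname{Var}\hat R_k=\mathbb E\zeta_J$, where $J$ is the overlap of two independent uniform $(k+1)$-subsets of $[N]$.

If $k/N\to\rho$, then $J/(k+1)\to\rho$ in probability. Corollary 1 and the monotonicity of $\zeta_t$ give
$$\operatorname{Var}\hat R_k\le v_\rho(\mathbb E\hat R_k)+o(1),$$
uniformly over scores and laws. By (4), the scores $\ell$ and $1-\ell$ of Section 5 attain this bound at every mean in $(0,1)$. Constant scores attain it at the means $0$ and $1$.

The function $v_\rho$ is largest at $\bar\mu=(1-\rho/2)^{1/\rho}\ge1/2$, where it equals the right side of (3). For a general design, $\hat R=\sum_kp_N(k)\hat R_k$, so Minkowski's inequality gives
$$\sqrt{\operatorname{Var}\hat R}\le\sum_kp_N(k)\sqrt{\operatorname{Var}\hat R_k}\le\max_\mu\sqrt{v_\rho(\mu)}+o(1).$$
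Equation (4) with $\mu=(1-\rho/2)^{1/\rho}$ gives the matching lower bound. At $\rho=1/2$, the limit is $\frac14(\frac34)^3=27/256$, and hence $M_{\rm eff}\to64/27$. □
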